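# SUBQUADRATIC SIMULATION FOR TAIL PROBABILITIES OF GAUSSIAN MAXIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability that the maximum of a $d$ dimensional Gaussian vector exceeds a level $b$. We give an importance sampling procedure which computes it to relative error $\varepsilon$, with confidence $1-\delta$, in $d^{3/2}(\varepsilon^{-1}\log 2d)^{O(1)}\log(1/\delta)$ operations. Real arithmetic and the evaluation of one covariance have unit cost. The bound is uniform over all levels and all covariance matrices, singular ones included. For fixed $\varepsilon,\delta$ and large $d$ the procedure reads a vanishing fraction of the covariance matrix, while generating one sample of the vector requires order $d^2$ entries in the worst case. The estimator has a small, controlled bias, and the exponent $O(1)$ is large. We also give an application to Hölder continuous fields of constant variance.

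## 1 INTRODUCTION

Let $f$ be a Gaussian random field on a finite set $\{t_1,\dots,t_d\}$, and put $X_i=f(t_i)$. Of the covariance matrix $\Sigma$ we assume only that its diagonal is positive and that its entries can be evaluated on demand. The quantity to be computed is
$$w=P\Big(\max_i X_i>b\Big).\tag{1}$$
Such probabilities are the significance levels of threshold tests in imaging and signal detection. They also approximate the excursion probabilities of continuous fields. In both cases $d$ is large, many correlations are close to one, and $w$ is small.

(Adler, Blanchet, and Liu 2008, Theorem 4) constructed an estimator of (1) whose relative error vanishes as $b\to\infty$, for centered $X$ with fixed $d$ and fixed positive definite $\Sigma$. They pointed out that the argument fails when $d$ grows and correlations approach one. Later work, reviewed in Section 2, controls the error for every $\Sigma$, but first reads and factorizes the whole matrix. To our knowledge, no procedure with guaranteed relative accuracy for arbitrary $\Sigma$ was known to use $o(d^2)$ operations.

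Our main result, Theorem 12, is that
$$c\,d^{3/2}\,(\varepsilon^{-1}\log 2d)^{c}\,\log(1/\delta)\tag{2}$$
operations suffice for every $d$, $\Sigma$ and $b$, where $c$ is an absolute constant. In the setting of the 2008 theorem the relative error still vanishes as $b\to\infty$. Since one sample of $X$ can require $d(d-1)/4$ covariances, computing an arbitrarily small tail probability to fixed accuracy is, in the worst case, asymptotically cheaper than simulating the field once.

The result has three limitations. The estimator is not exactly unbiased. The constant $c$ is too large for practical use, so the gain concerns the dependence on $d$ at fixed accuracy. Finally, our lower bound is only of order $d$, so the optimal exponent remains open between $1$ and $3/2$.

The idea is as follows. Given about $\sqrt d$ randomly chosen coordinates, each remaining coordinate is appreciably correlated with only about $\sqrt d$ others. For each $j$ we test whether $j$ is the first exceedance within a window of that size, using an *independent* copy of the field for each test. This independence can give the wrong answer. We show that it gives nearly the right one once the field has been revealed on a few windows, chosen by the tests themselves. Importance sampling is then applied to the resulting experiment.

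Section 2 specifies the cost model and discusses earlier work. Section 3 collects Gaussian inequalities and reduces the problem to moderate levels. Section 4 analyzes the independent tests, and Section 5 constructs the sampler and proves the main theorem. Section 6 treats continuous fields, and Section 7 gives lower bounds through three examples.

## 2 IMPORTANCE SAMPLING AND THE COST OF RARE-EVENT SIMULATION

**Definition 1** *An estimator $\hat w$ of $w$ has $\varepsilon$–$\delta$ relative accuracy if $P(|\hat w-w|>\varepsilon w)\le\delta$.*

We count operations essentially as in (Adler, Blanchet, and Liu 2012). Each of the following costs one unit:

- an arithmetic operation or comparison;
- the evaluation of an elementary function, of the standard Gaussian tail $\Psi$, or of its inverse;
- the generation of a uniform or standard Gaussian variable;
- the evaluation of one mean or covariance.

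Put $p_i=P(X_i>b)$ and $\bar w=\sum_ip_i$, so that $w\le\bar w\le dw$. The sampler of (Adler, Blanchet, and Liu 2008) picks $j$ with probability $p_j/\bar w$, generates $X$ given $X_j>b$, and divides $\bar w$ by the number of exceedances. Its relative variance is at most $d/4$ (Owen, Maximov, and Chertkov 2019). The early stopping rule of (Karp, Luby, and Madras 1989) inspects only $O(d/\varepsilon^2)$ coordinates in total, for fixed $\delta$. This gives a cost of $O(d^2/\varepsilon^2)$ *after* $\Sigma$ has been factorized.

The methods of (Genz 1992) and (Botev 2017) also begin with a factorization. (Azzimonti and Ginsbourger 2018) condition on a subset of the coordinates, as we do, but then simulate all the others. Hierarchical and Vecchia approximations (Genton, Keyes, and Turkiyyah 2018, Cao and Katzfuss 2023) are faster, but their accuracy depends on the structure of $\Sigma$.

We borrow several ideas besides the mixture sampler and early stopping. The norm bound in Lemma 5 is a standard Nyström estimate (Alaoui and Mahoney 2015, Musco and Musco 2017). Counting locally first exceedances is the declumping used in Poisson approximation (Arratia, Goldstein, and Gordon 1989). Removing dependence by a random number of conditionings appears in (Montanari 2008) and (Raghavendra and Tan 2012). The scaling in Lemma 4 is that of (Hüsler and Reiss 1989).

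## 3 EXCURSION PROBABILITIES AND GAUSSIAN INEQUALITIES

We first recall the results that we need.

**Theorem 2 (Nazarov 2003)** *Let $G$ be a Gaussian vector in $R^d$, with any mean and with all variances at least $\sigma^2>0$. Then for all $x$ and all $u>0$,*
$$P\big(x<\max_i G_i\le x+u\big)\le (u/\sigma)\big(\sqrt{2\log d}+2\big).\tag{3}$$
*If all variances equal one and $|u|\le1$, then*
$$\big|\log P(\max_i G_i>u)-\log P(\max_i G_i>0)\big|\le\big(2+\max_i|EG_i|\big)|u|.\tag{4}$$

Inequality (3) is Theorem 1 of (Chernozhukov, Chetverikov, and Kato 2017). Their Lemma 2 bounds the Gaussian surface measure of a facet of a polyhedron, whose hyperplane is at distance $r$ from the origin, by $1+r$ times the measure of the outward normal prism over it. These prisms are disjoint and lie outside the polyhedron. Hence the density of $\max_i G_i$ at $u$ is at most $(1+\max_i|u-EG_i|)P(\max_i G_i>u)$, which gives (4).

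**Theorem 3 (Hargé 2004)** *Let $G$ be a Gaussian vector, and let $G'$ have the law of $G$ conditioned on a convex set of positive probability. Then $Eg(G'-EG')\le Eg(G-EG)$ for every convex $g$.*

We also use Gaussian concentration in the following form (Maurey 1991). For the standard Gaussian measure $\gamma$ and a closed set $K$,
$$\gamma(K)\,\gamma\{x:\operatorname{dist}(x,K)\ge r\}\le e^{-r^2/4}.\tag{5}$$
Lastly we need the matrix Chernoff bound (Tropp 2012). If independent positive semidefinite $d\times d$ matrices have norms at most $r$ and their sum has mean the identity, then the least eigenvalue of the sum exceeds $1/2$ with probability at least $1-de^{-1/(8r)}$.

We now remove the dependence on $b$. Standardize $X$, so that $w=P(\max_i(X_i-z_i)>0)$, where the $X_i$ are standard Gaussian with correlations $\rho_{ij}$. Let
$$\ell=\lceil c_0\varepsilon^{-1}\log 2d\rceil,$$
with $c_0$ a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute. Since $\bar w$ costs $O(d)$ operations, it is enough to estimate $w/\bar w$ within a factor $1+O(1/\ell)$.

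Let $z=\min_iz_i$. If $z\le-\ell$ we return $\hat w=1$. Otherwise we delete every $i$ with $z_i>z^++\ell/\max(z,1)$. Each of these has $p_i=O(e^{-\ell})\Psi(z)$, and $w\ge\Psi(z)$, so the deletion is harmless.

**Lemma 4** *Suppose that $z>\ell^6$. Write $z_i=z+a_i/z$ with $0\le a_i\le\ell$, and $D_{ij}=z^2(1-\rho_{ij})$. Define a second problem by*
$$z'=\ell^6,\qquad z_i'=z'+a_i/z',\qquad \rho'_{ij}=\exp(-D_{ij}/z'^2).$$
*Then $\rho'$ is a correlation matrix, and $w'/\bar w'=(1+O(1/\ell))\,w/\bar w$.*

*Proof.* The first claim follows from the exponential series and the Schur product theorem. The quantity $D'_{ij}=z'^2(1-\rho'_{ij})$ is increasing in $D_{ij}$ and satisfies $0\le D_{ij}-D'_{ij}\le D_{ij}^2/\ell^{12}$.

In either problem, omitting primes, let $W_i=z(X_i-z_i)$. Its density at $y$ is at most $2\Psi(z)e^{-y-a_i}$, and equals $(1+O(1/\ell))\Psi(z)e^{-y-a_i}$ for $|y|\le\ell$. Thus $\bar w/\Psi(z)$ is the same in both problems up to a factor $1+O(1/\ell)$.

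Put $\beta=\ell^2+1$ and $F=E[1-\exp(-\sum_ie^{\beta W_i})]$. Then
$$(1-e^{-\ell})P(\max_i W_i>1/\ell)\le F\le P(\max_i W_i>-1/\ell)+2de^{-\ell}\Psi(z),$$
so $F=(1+O(1/\ell))w$ by (4). It remains to compare the two values of $F/\Psi(z)$, both of which exceed $1/2$. By telescoping,
$$F=\sum_jE\Big[\big(1-\exp(-e^{\beta W_j})\big)\exp\Big(-\sum_{i<j}e^{\beta W_i}\Big)\Big].$$
In the $j$th term condition on $W_j=y$. The range $|y|>\ell$ contributes $O(e^{-\ell})\Psi(z)$. For $|y|\le\ell$, the conditional mean of $W_i$ and covariance of $W_i,W_l$ are
$$-D_{ij}+\rho_{ij}(y+a_j)-a_i,\qquad D_{ij}+D_{lj}-D_{il}-D_{ij}D_{lj}/z^2 .$$

If $D_{ij}>\ell^2$, then $D'_{ij}\ge\ell^2/2$, and in both problems $W_i>-1$ has conditional probability at most $e^{-\ell^2/32}$. Dropping all such $i$ changes the conditional expectation by $O(de^{-\ell})$. For the remaining indices $D_{il}\le4\ell^2$, by the triangle inequality for $\sqrt D$. Their conditional means and covariances in the two problems therefore differ by $O(\ell^{-8})$.

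Let $g(x)=e^{-Z}$ with $Z=\sum_ie^{\beta x_i}$. The absolute values of all first and second partial derivatives of $g$ sum to at most
$$2\beta^2(Z+Z^2)e^{-Z}=O(\ell^6)(g+e^{-\ell}).$$
Interpolate the means and covariances linearly. Gaussian integration by parts gives $|\frac{d}{dt}Eg|=O(\ell^{-2})(Eg+e^{-\ell})$, so $Eg+e^{-\ell}$ changes by a factor $1+O(\ell^{-2})$. Now integrate against $(1-\exp(-e^{\beta y}))e^{-y-a_j}$, which has integral $O(1)$, and sum over $j$. The two values of $F/\Psi(z)$ agree up to a factor $1+O(1/\ell)$ and an additive error $O(d^2e^{-\ell})$. ∎

We may therefore assume $z\le\ell^6$. Put $B=\ell^{12}$ and
$$Y_i=\sqrt{1-B^{-6}}\,X_i+B^{-3}X_i^\circ-z_i,$$
where the $X^\circ_i$ are new independent standard Gaussians. This leaves each $p_i$ unchanged. Outside an event of probability $2de^{-B^2/4}$, every $Y_i$ is within $B^{-2}$ of $X_i-z_i$. By (4), $P(\max_i Y_i>0)=(1+O(1/B))w$.

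From now on $w$ denotes $P(\max_i Y_i>0)$. The $Y_i$ have variance one, each covariance costs $O(1)$, and
$$|z_i|\le B,\qquad w\ge e^{-B},\qquad \operatorname{Var}(Y_i\mid Y_l,\ l\ne i)\ge B^{-6}.\tag{6}$$
Any fixed polynomial in $d$ and $B$, multiplied by $e^{-2B}$, is thus $O(w/B)$. We write $\tilde O(\cdot)$ for a bound up to a fixed power of $B$.

## 4 APPROXIMATION BY INDEPENDENT LOCAL TESTS

### 4.1 Conditioning on a Random Set

Attach independent standard exponential variables to the indices. Let $R$ consist of the indices whose variable is at most $d^{-1/2}$, listed in increasing order of these variables, and let $I$ be its complement. Put
$$V=\{Y_i\le0\text{ for all }i\in R\},\qquad\Gamma^0=\operatorname{Cov}(Y\mid Y_R).$$
Let $\nu$ be the position in $R$ of the first positive coordinate, with $\nu=|R|$ on $V$.

**Lemma 5** *With probability $1-O(1/B)$, the list $R$ satisfies $|R|\le B\sqrt d$ and*
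$$\|\Gamma^0\|\le B\sqrt d,\qquad\sum_jP(Y_j>0,V)\le B\sqrt d\,w,\qquad\sum_jE[\nu;Y_j>0]\le Bdw.\tag{7}$$
*Here $\|\cdot\|$ is the operator norm, and $P$ and $E$ are taken with $R$ fixed.*

*Proof.* Clearly $E|R|\le\sqrt d$. Fix $Y$ with $N\ge1$ positive coordinates and average over $R$. The mean of $N1_V$ is $Ne^{-N/\sqrt d}\le\sqrt d$, and the mean of $N\nu$ is at most $N(d+1)/(N+1)\le d$. Markov's inequality gives all the claims except the norm bound.

Write $Y_i+z_i=\langle v_i,g\rangle$, with unit vectors $v_i$ and a standard Gaussian vector $g$. Put $G=\sum_iv_iv_i^T$, $\lambda=B\sqrt d$ and $A=(G+\lambda)^{-1/2}$. Let $\pi\ge1/(2\sqrt d)$ be the probability that a given index lies in $R$. The matrices $\pi^{-1}1_{\{i\in R\}}Av_iv_i^TA$, together with $B$ copies of $\lambda A^2/B$, have norms at most $2/B$, and their sum has mean the identity. Hence, with probability at least $1-de^{-B/16}$,
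$$\pi^{-1}\sum_{i\in R}v_iv_i^T+\lambda\succeq(G+\lambda)/2 .$$
Then $x^TGx\le\lambda|x|^2$ on the orthogonal complement of $\{v_i:i\in R\}$. Since $\Gamma^0$ is the Gram matrix of the projections of the $v_i$ onto this subspace, $\|\Gamma^0\|\le\lambda$. ∎

We next record the cost of conditioning. Suppose that $Y$ is known on a set $R'$ of size $\tilde O(\sqrt d)$, and let $\mu$ and $\Gamma$ be its conditional mean and covariance. A Cholesky factor $L$ of $\operatorname{Cov}(Y_{R'})$ costs $\tilde O(d^{3/2})$. After a further $\tilde O(d)$ operations, each $\mu_j$ costs $\tilde O(\sqrt d)$. Generating one more coordinate from its conditional law, and extending $L$ accordingly, costs $\tilde O(d)$. We call this an *exact draw*.

Approximate entries of $\Gamma$ are cheaper, by random projection (Johnson and Lindenstrauss 1984). We have $\Gamma_{ij}=\operatorname{Cov}(Y_i,Y_j)-\langle x_i,x_j\rangle$, where $x_i=L^{-1}\operatorname{Cov}(Y_{R'},Y_i)$ and $|x_i|\le1$. For a standard Gaussian vector $g$, the $d$ numbers $\langle x_i,g\rangle=\langle\operatorname{Cov}(Y_{R'},Y_i),L^{-T}g\rangle$ cost $\tilde O(d^{3/2})$ in total. Averaging $\langle x_i,g\rangle\langle x_j,g\rangle$ over $B^{26}$ independent vectors $g$ gives a symmetric *sketch* $\hat\Gamma$ of $\Gamma$, each entry of which costs $\tilde O(1)$. By Bernstein's inequality, with probability at least $1-e^{-3B}$,
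$$\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|\le B^{-12}.\tag{8}$$

Fix a list $R$ as in Lemma 5, its Cholesky factor, and a sketch $\hat\Gamma^0$ satisfying (8). Call distinct $i,j\in I$ *neighbors*, and write $i\sim j$, if $\hat\Gamma^0_{ij}>2B^{-12}$. Neighbors have $\Gamma^0_{ij}>B^{-12}$, and other distinct pairs have $\Gamma^0_{ij}\le3B^{-12}$. Since $\sum_i(\Gamma^0_{ij})^2\le\|\Gamma^0\|$, each index has at most $\Delta=B^{25}\sqrt d$ neighbors.

Give the indices $i\in I$ new independent standard exponential *clocks* $U_i$, and let $H_j=\{i\in I:U_i<U_j\}$. Call $j\in I$ a *peak* of a vector $y$ if $y_j>0$ and $y_i\le0$ for all neighbors $i$ of $j$ in $H_j$. Let $Q_0$ be the law of $Y$ given $Y_R$.

**Lemma 6** *Fix $Y_R$ and the clocks. If $J\subset I$ and $Q_0(\max_JY\le0)\ge2/B$, then under $Q_0$ the expected number of peaks in $J$ is at most $B^{12}Q_0(\max_JY>0)+e^{-2B}$.*

*Proof.* Represent $Q_0$ as an affine image of a standard Gaussian measure. By (3) and (6), the set $K=\{\max_JY\le-B^{-5}\}$ has measure at least $1/B$. No two peaks are neighbors. The average of $B^{12}$ pairwise non-neighboring coordinates in $J$ has variance at most $4B^{-12}$, so it is $2B^{-6}$-Lipschitz. On $K$ this average is at most $-B^{-5}$. A point with $B^{12}$ peaks in $J$ is therefore at distance at least $B/2$ from $K$. By (5), such points have measure at most $Be^{-B^2/16}\le e^{-2B}/d$. ∎

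### 4.2 Windows

Conditioning on $j$ being a peak can shift the mean of coordinates that are not neighbors of $j$. We enlarge the neighborhood until this effect is small.

Let $Q$ be the law of $Y$ given its values on some $R'\supset R$ of size $\tilde O(\sqrt d)$. Its mean is $\mu$ and its covariance is $\Gamma\preceq\Gamma^0$. Fix $j\in I$, and put $q=Q(Y_j>0)$ and $\eta=B^{-33}$. For $S\subset H_j$ let $\bar S=S\cup\{j\}$ and
$$K(S)=\{y:\ y_j>0,\ y_i\le0\text{ for }i\in S\},\qquad h(S)=E_Q[Y\mid K(S)]-\mu .$$
Call $S$ *balanced* if $Q(K(S))>0$ and $|h_l(S)|\le6\eta$ for all $l\in H_j\setminus S$. Call it *light* if $Q(K(S))\le q/(B^2\sqrt d)+e^{-2B}$.

**Lemma 7** *In $\tilde O(d^{3/2})$ operations one can generate a set $S\subset H_j$ of size $\tilde O(\sqrt d)$ which contains all neighbors of $j$ in $H_j$ and, with probability at least $1-e^{-2B}$, is balanced or light.*

We call this random set a *window* for $j$.

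*Proof.* Begin with the neighbors of $j$ in $H_j$, and stop at once if $q=0$. Put $k=B^2\eta^{-2}$ and repeat the following pass at most $B\eta^{-2}$ times.

1. Generate $\lceil2kB^2\sqrt d\rceil$ samples of $Y_{\bar S}$ from $Q(\cdot\mid Y_j>0)$. Stop if fewer than $k$ of them satisfy the constraints of $K(S)$.
2. Let $\hat h$ be the average of $E_Q[Y\mid Y_{\bar S}]-\mu$ over the first $k$ samples that do. Stop if $|\hat h_l|\le5\eta$ throughout $H_j\setminus S$.
3. Find all $l\in H_j\setminus S$ with $|\hat h_l|>2\eta$. Stop if there are more than $4B^2\eta^{-2}\sqrt d$ of them. Otherwise add them to $S$.

The bounds on size and cost are immediate. Consider a pass in which $S$ is not light. The expected number of acceptable samples is at least $2k$, so step 1 stops with probability at most $e^{-k/4}$. The terms averaged in step 2 have mean $h(S)$. By Theorem 3, applied to exponentials of linear functions, their coordinates are sub-Gaussian with variance proxy one. So $\max_l|\hat h_l-h_l(S)|>\eta$ has probability at most $2de^{-B^2/2}$. Exclude these events in all such passes. Their total probability is less than $e^{-2B}$.

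Suppose that the final set is not light. Then none of the earlier sets is light either. For each of them and every vector $x$, Jensen's inequality gives
$$\langle x,h(S)\rangle\le\tfrac12x^T\Gamma x-\log Q(K(S))\le\tfrac12B\sqrt d\,|x|^2+2B .$$
Hence $|h(S)|^2\le4B^2\sqrt d$. Every index found in step 3 has $|h_l(S)|>\eta$, so step 3 never stops the procedure.

Suppose that a pass enlarges $S$ to $S'$, and write $Q(K(S'))=(1-\kappa)Q(K(S))$. On $H_j\setminus S'$ we have $|h_l(S)|\le3\eta$. Theorem 3 gives $\operatorname{Var}_Q(Y_l\mid K(S))\le1$, so by the Cauchy–Schwarz inequality
$$|h_l(S')-h_l(S)|\le\sqrt{\kappa/(1-\kappa)} .$$
If $\kappa\le\eta^2/2$, the next pass therefore stops in step 2. On the other hand, $Q(K(S))$ stays between $q/(B^2\sqrt d)$ and $q$, so $\kappa>\eta^2/2$ occurs at most $2\eta^{-2}\log(B^2\sqrt d)$ times. Thus the procedure stops in step 2 before the passes run out, and the final set is balanced. ∎

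The next lemma is the main estimate. Its bound does not deteriorate when $K(S)$ is rare.

**Lemma 8** *Let $S$ be balanced, and put $\mathcal A=\{l:\operatorname{Var}_Q(E_Q[Y_l\mid Y_{\bar S}])>\eta^2\}$. Let $M=\max(0,\max_{H_j}Y)$, and let $l^*$ be the maximizing index when $M>0$. Then*
$$\big|Q(M=0\mid K(S))-Q(M=0)\big|\le2B^{-14}+2B^{18}E_Q[M;\,l^*\in\mathcal A].\tag{9}$$

*Proof.* If a coordinate in $H_j\cap R'$ is positive, both probabilities vanish. Otherwise those coordinates do not affect $M$, and we work with $H=H_j\setminus R'$. Put $a=E_Q[M;l^*\in\mathcal A]$.

Under $Q$ write $Y=\xi+Z$, where $Z=E_Q[Y\mid Y_{\bar S}]-\mu$ and $\xi$ is independent of $Y_{\bar S}$. Let $Z'$ be independent of $(\xi,Z)$, with the law of $Z$ given $K(S)$. Then $\xi+Z'$ has law $Q(\cdot\mid K(S))$ and $EZ'=h(S)$. Define $M'$ from $\xi+Z'$ as $M$ was defined from $Y$. The coordinates in $S$ do not affect $M'$, since they are nonpositive.

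By (6), $H^0=H\setminus\mathcal A$ is disjoint from $S$. Put
$$M_0=\max(0,\max_{H^0}\xi_l),\qquad\zeta=\max_{H^0}|Z_l|,\qquad\zeta'=\max_{H^0}|Z'_l|,$$
all three being zero if $H^0$ is empty. Then $E\zeta\le\eta\sqrt{2\log2d}$. By Theorem 3 and balance, $E\zeta'\le6\eta+\eta\sqrt{2\log2d}$. Also
$$|M-M_0|\le\zeta+M1_{\{l^*\in\mathcal A\}},\qquad M'\ge M_0-\zeta' .$$

The function $g(x)=E\max(0,\max_{H\setminus S}(\xi_l+x_l))$ is convex. Balance and Theorem 3 give
$$EM'=Eg(Z')\le6\eta+Eg(Z'-h(S))\le6\eta+Eg(Z)\le6\eta+EM .$$
It follows that
$$E|M'-M_0|=E(M'-M_0)+2E(M_0-M')^+\le6\eta+E\zeta+a+2E\zeta',$$
and so $E|M-M'|\le2a+B\eta$.

Take $u=B^{-18}$. By (3) and (6), $P(0<M\le u)\le B^{-14}$. The same bound holds for $M'$ by conditioning on $Z'$, because $\operatorname{Var}\xi_l\ge B^{-6}$ for $l\in H\setminus S$. Hence the left side of (9) is at most $B^{-14}+E|M-M'|/u$. ∎

### 4.3 A Reference Experiment

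The following experiment produces a signal with probability close to $w$. It is used only through the importance sampler of Section 5.

1. Generate $Y$ and *reveal* $Y_R$. If $V$ fails, signal and stop. Otherwise generate the clocks, and a uniform $r^*\in\{1,\dots,n\}$, where $n=B^{87}$.
2. *Sweep 0.* Visit the indices $j\in I$ in clock order. For each take an independent copy $Y^{0,j}\sim Q_0$, and call $j$ a *hit* if it is a peak of $Y^{0,j}$. Stop at the clock time $t_*$ of hit number $B^{13}$, with $t_*=\infty$ if there are fewer hits. Put $J=\{j\in I:U_j\le t_*\}$.
3. *Sweeps $r=1,\dots,r^*$.* Let $Q$ be the law of $Y$ given the revealed coordinates. Independently for each $j\in J$, take a window $S_j$ and an independent copy $Y^{r,j}\sim Q$. Call $j$ a hit if $Y^{r,j}\in K(S_j)$. If $r<r^*$ and there is a hit, reveal $Y$ on $S_j\cup\{j\}$, where $j$ is the *last* hit in clock order.
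4. Signal if sweep $r^*$ has a hit.

Only $\tilde O(\sqrt d)$ coordinates are ever revealed. They are selected using earlier revealed values and independent randomness. So, given the history before a sweep, $Y$ has the law $Q$ used in that sweep and is independent of the sweep's copies and windows.

Let
$$m=E[\text{number of peaks of }Y\text{ in }J;\ V].$$
The value of $m$ is unchanged if each index $j$ is tested on $Y^{r,j}$ in place of $Y$. For $r\ge1$ this follows from the preceding paragraph. For $r=0$ it holds because, given the clocks, the event $\{j\in J\}$ depends only on the copies visited before $j$.

**Lemma 9** *We have $m=O(B^{13}w)$ and $P(V,\ \max_IY>0,\ \max_JY\le0)=O(w/B)$.*

*Proof.* Fix $Y_R$ and the clocks, and put $\chi=Q_0(\max_IY>0)$, so that $E\chi\le w$. If $\chi\le1/2$, Lemma 6 bounds the expected number of hits in sweep 0 by $B^{12}\chi+e^{-2B}$. Otherwise this number is at most $B^{13}\le2B^{13}\chi$. This proves the first claim.

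Let $J^*$ be the longest initial segment of the clock order with $Q_0(\max_{J^*}Y\le0)\ge2/B$. By Lemma 6 and Markov's inequality, sweep 0 has $B^{13}$ hits within $J^*$ with probability at most $\chi/B+e^{-2B}$. Suppose this does not happen. If $J^*=I$, then $J=I$. If $J^*\ne I$, then $J$ contains the next initial segment after $J^*$. The probability that $Y$ is nonpositive on that segment is less than $2/B$. This also forces $\chi\ge1/2$, so $2/B\le4\chi/B$. Taking expectations proves the second claim. ∎

**Lemma 10** *The reference experiment signals with probability $(1+O(1/B))w$.*

*Proof.* For the analysis, run all $n$ sweeps, revealing after each, and choose $r^*$ afterwards. Condition on the history before sweep $r\ge1$, on the event $V$. Put
$$\phi_j=Q(\max_{H_j}Y\le0),\qquad e_j(S)=Q(\max_{H_j}Y\le0\mid K(S))-\phi_j,$$
with $e_j(S)=0$ if $Q(K(S))=0$. For every $S\subset H_j$, the $Q$-probability that $j$ is the first positive index in clock order is $Q(K(S))(\phi_j+e_j(S))$. Let $\pi_j=E\,Q(K(S_j))$ be the probability of a hit at $j$. Averaging over the window gives
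$$Q(\max_{H_j\cup\{j\}}Y\le0)=(1-\pi_j)\phi_j-E[Q(K(S_j))e_j(S_j)].$$
Iterating along $J$, we obtain
$$\Big|Q(\max_JY\le0)-\prod_{j\in J}(1-\pi_j)\Big|\le\sum_{j\in J}E\big[Q(K(S_j))|e_j(S_j)|\big]\prod_{i\in J,\ U_i>U_j}(1-\pi_i).\tag{10}$$
The product on the left is the probability of no hit. The right side is the expectation of $|e_j(S_j)|$ at the last hit $j$, taken as zero if there is none. We bound its expectation over the history, on $V$, in three parts.

First, windows that are not balanced contribute at most
$$\frac1{B^2\sqrt d}\sum_jP(Y_j>0,V)+2de^{-2B}=O(w/B),$$
by Lemma 7 and (7). To balanced windows we apply (9).

Second, a hit is a peak of its copy. So the term $2B^{-14}$ in (9) contributes at most $2B^{-14}m=O(w/B)$.

Third, we treat the last term in (9). Let $\mathcal A_r$ be the set $\mathcal A$ belonging to the last hit of sweep $r$, or the empty set if there is no hit. It consists of the indices whose conditional variance drops by more than $\eta^2$ at the reveal after that sweep. Each index therefore lies in at most $\eta^{-2}=B^{66}$ of the sets $\mathcal A_r$.

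Call $l\in I$ a *record* if $Y_l>Y_i$ for all $i\in H_l$. Whatever the last hit is, $l^*$ is a record and $M\le\bar M=\max(0,\max_iY_i)$. Since $Y$ is conditionally independent of the sweep, the expectation $E_Q$ in (9) may be evaluated on $Y$ itself. The third contribution, summed over $r$, is thus at most
$$2B^{18}\sum_rE\big[\bar M\cdot\#\{\text{records in }\mathcal A_r\};V\big]\le2B^{84}E\big[\bar M\cdot\#\{\text{records}\}\big].$$
The clocks are independent of $Y$, so given $Y$ the expected number of records is at most $1+\log d\le B$. By (6), $E\bar M\le2Bw+\sum_iE[Y_i;Y_i>2B]\le3Bw$. The sum is at most $6B^{86}w$, and its average over the $n=B^{87}$ sweeps is $O(w/B)$.

The signal probability is therefore $P(V^c)+P(V,\max_JY>0)+O(w/B)$. Lemma 9 completes the proof. ∎

## 5 THE MAXIMUM OF GAUSSIAN VECTORS

### 5.1 Generating the Copies

No copy is generated in full. At the start of each sweep $r\ge1$ we compute a new Cholesky factor and sketch. We assume for now that these sketches satisfy (8), and account for their failure in Section 5.2.

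For an unrevealed $j$, put $\sigma_j^2=\Gamma_{jj}$ and $\hat\sigma_j^2=\hat\Gamma_{jj}+B^{-12}$. By (6), $\sigma_j\le\hat\sigma_j\le(1+1/B)\sigma_j$. Represent $Y^{r,j}_j$ as $\mu_j+\sigma_jg$ with $g$ standard Gaussian. If $\mu_j+\hat\sigma_jg^+\le0$, there is no hit and we *skip* $j$. A revealed $j$ is skipped when its value is nonpositive. In all cases
$$P(j\text{ is not skipped}\mid\text{history})=O\big(Q(Y_j>0)\big)+e^{-2B}.\tag{11}$$
This is clear when $j$ is revealed or $\mu_j>0$. Otherwise it follows from $\Psi(x)=O(\Psi(x+x/B))$ for $0\le x\le2\sqrt B$, and $\Psi(x)\le e^{-2B}$ for larger $x$.

If $j$ is not skipped, we compute $Y^{r,j}_j$ by an exact draw and list the neighbors of $j$, in $\tilde O(d)$ operations. We then make exact draws at its neighbors in $H_j$, in clock order, stopping at the first positive value. In sweeps $r\ge1$, the window and the remaining coordinates in it are generated only if $j$ turns out to be a peak.

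To count these draws, let $\alpha_j(s)$ be the indicator of
$$V\cap\{s\le\min(U_j,t_*)\}\cap\{Y_j>0\}\cap\{Y_i\le0\text{ for all }i\sim j\text{ with }U_i<s\}.$$
Consider the filtration in which $Y$ and the copies of sweep 0 are known at time zero and the clocks are observed as they ring. Then $\alpha_j$ is predictable, and each clock that has not yet rung does so at rate one. Hence $E\alpha_j(U_j)=\int_0^\infty E\alpha_j(s)\,ds$, and $E\alpha_j(U_i)$ is at most this integral. Also $\sum_jE\alpha_j(U_j)=m$. Finally, given the past at time $U_i<U_j$, the event $U_j\le t$ has probability at most $\min(t,1)$. Therefore
$$\sum_j\int_0^\infty E\alpha_j(s)\,ds=m,\qquad\sum_j\sum_{i\sim j}E[\alpha_j(U_i);U_j\le t]\le\min(t,1)\,\Delta m.\tag{12}$$
Both relations remain true if $\alpha_j$ is defined from $Y^{r,j}$ in place of $Y$. For $r=0$ the proof is the same. For $r\ge1$, $Y^{r,j}$ and $Y$ have the same joint law with $Y_R$, the clocks and $t_*$.

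Call the operations spent on clocks, copies, windows, and the conditional laws needed for them *auxiliary work*.

**Lemma 11** *There is an absolute constant $c_1$ such that, outside an event of probability $O(w/B)$, the reference experiment obeys the following limits.*

*(a) For every $t\ge0$, the auxiliary work up to clock time $t$ of sweep 0 is at most $B^{c_1}(d+td^{3/2})$.*

*(b) The total auxiliary work is at most $B^{c_1}d^{3/2}$.*

*Proof.* There is no auxiliary work outside $V$. Let $N(t)$ be the number of clocks that ring by time $t$, and $D(t)$ the number of exact draws in sweep 0 up to that time. The work in (a) is $\tilde O(d+\sqrt d\,N(t)+d\,D(t))$. A neighbor $i$ is drawn in the test of $j$ only if $\alpha_j(U_i)=1$ for that copy. So (7), (11), (12) and Lemma 9 give
$$E[D(t);V]\le t\,O(B\sqrt d\,w)+t\Delta m=t\,\tilde O(\sqrt d)\,w .$$

Consider the $O(B)$ times $t=2^k/\sqrt d$, $k\ge0$, up to the first that exceeds $4B$. At each of them Markov's inequality gives $D(t)\le t\,\tilde O(\sqrt d)$, except with probability $w/B^2$. The binomial Chernoff bound gives $N(t)\le Bdt$, except with probability $e^{-2B}$. All clocks ring by time $4B$, except with probability $de^{-4B}$. By monotonicity we obtain (a), and also the bound (b) for sweep 0.

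In a later sweep, preparing $Q$ and deciding which indices to skip always costs $\tilde O(d^{3/2})$. By the same estimates, the expected number of exact draws made in testing for peaks is $\tilde O(\sqrt d)w$. The expected number of peaks is $m$, and each costs a further $\tilde O(d^{3/2})$. Summing over the $n$ sweeps and applying Markov's inequality gives (b). ∎

### 5.2 The Importance Sampler

A *trial* consists of the following steps.

1. Choose $j$ with probability $p_j/\bar w$, and generate $Y_j$ given $Y_j>0$. Other coordinates of $Y$ are generated only when needed, conditionally on those already generated.
2. Generate the coordinates in $R$ in order. If a positive one appears, stop, and declare success if and only if its index is $j$.
3. Otherwise $V$ holds and $j\in I$. Generate the clocks and $r^*$, and run sweep 0 up to time $U_j$. Whenever the clock of a neighbor $i$ of $j$ rings, generate $Y_i$, and fail at once if it is positive. Fail also if the sweep ends before $U_j$.
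4. Complete the reference experiment, using $Y$ in place of the copy $Y^{r^*,j}$. Declare success if and only if $j$ is the first hit of sweep $r^*$.

The trial also fails as soon as a limit in Lemma 11 would be exceeded. The values generated in steps 1 and 3 do not count as revealed. They enter a law $Q$ only if the reference experiment later reveals them.

For any quantity determined by a trial, $\bar w$ times its expectation is the sum over $j$ of its expectations on $\{Y_j>0\}$, with $j$ fixed and $Y$ unconditioned. We apply this to the success indicator and then to the cost.

Step 2 contributes $P(V^c)$ to the success indicator. The failures listed in step 3 only anticipate failure in step 4, since a hit must lie in $J$ and be a peak. Replacing $Y^{r^*,j}$ by $Y$ does not change the joint law of the history and the last sweep, and does not increase the auxiliary work. The events that $j$ is the first hit are disjoint. Hence, without the limits, $\bar wP(\text{success})$ would equal the signal probability. By Lemma 11 the limits lower it by $O(w/B)$.

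Some sketch in the trial violates (8) with probability at most $ne^{-3B}$, which is negligible against $w/(B\bar w)\ge1/(Bd)$. Lemma 10 now gives
$$P(\text{success})=(1+O(1/B))\,w/\bar w.\tag{13}$$

Next we bound $\bar w$ times the expected cost of each step.

*Step 1* costs $O(\log 2d)$ once the partial sums of the $p_j$ are stored, and $\bar w\le dw$.

*Step 2* costs $O(|R|)$ per coordinate. To see this, write $Y_R+z_R=Lg$ and $Y_j+z_j=\sum_sx_{js}g_s+\text{an independent remainder}$. Each new $x_{js}$ takes one step of forward substitution. The law of $g_s$ given $Y_j,g_1,\dots,g_{s-1}$ is then an explicit one dimensional Gaussian. By (7), the contribution is $\tilde O(d^{3/2})w$.

*Step 3* is reached with probability at most $B\sqrt d\,w/\bar w$. It lasts for clock time $\int\alpha_j(s)\,ds$ and makes $\sum_{i\sim j}\alpha_j(U_i)$ exact draws of $Y$. By limit (a) and (12), its contribution is
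$$\tilde O\big(d\cdot\sqrt d\,w+d^{3/2}m+d\,\Delta m\big)=\tilde O(d^{3/2})w .$$

*Step 4* is reached with probability at most $m/\bar w$. It makes $\tilde O(\sqrt d)$ exact draws of $Y$, so by limit (b) it always costs $\tilde O(d^{3/2})$.

Altogether,
$$E(\text{cost of a trial})=\tilde O(d^{3/2})\,w/\bar w.\tag{14}$$
The unknown ratio $w/\bar w$ appears in both (13) and (14), and so cancels from the cost per success. This yields our main result, which we state for the original problem (1).

**Theorem 12** *There are an absolute constant $c$ and a Monte Carlo procedure with the following property. Let $X$ be any $d$ dimensional Gaussian vector with positive variances, let $b$ be real, and let $\varepsilon,\delta\in(0,1/2)$. In the model of Section 2, the procedure uses at most*
$$c\,d^{3/2}(\varepsilon^{-1}\log2d)^c\log(1/\delta)$$
*operations, and returns an estimator $\hat w$ of $w=P(\max_iX_i>b)$ with $\varepsilon$–$\delta$ relative accuracy. If $X$ is centered with a fixed positive definite covariance matrix, and $\varepsilon,\delta$ are fixed, then in addition $E(\hat w/w-1)^2\to0$ as $b\to\infty$.*

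*Proof.* One run of the procedure is as follows. Make the reductions of Section 3. Generate $R$, its Cholesky factor and $\hat\Gamma^0$. With probability $1-O(1/B)$ these have the properties assumed in Section 4 and cost $\tilde O(d^{3/2})$. Perform independent trials until there have been $B^3$ successes. If this takes $N$ trials, return $\bar wB^3/N$, using the $\bar w$ of the original problem.

The variable $N$ is negative binomial, with relative variance at most $B^{-3}$. By Chebyshev's inequality and (13), the output is $(1+O(1/\ell))w$ with probability $1-O(1/B)$. By Wald's identity, (13) and (14), the expected cost of the trials is $\tilde O(d^{3/2})$. We halt the run, returning zero, if its total cost exceeds $B$ times the sum of these cost bounds. This adds $O(1/B)$ to the probability of error.

To obtain the last assertion, when all standardized thresholds $z_i$ of the original problem are positive we begin the run with a test. Draw $\ell^2$ indices $j$ with probabilities $p_j/\bar w$, and for each compute, in $O(d)$ operations,
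$$\theta_j=p_j^{-1}\sum_{i\ne j}\Psi\Big((z_i+z_j)\Big/\sqrt{2+2\rho_{ij}^+}\Big).$$
If all these values are at most $1/\ell$, return $\bar w$. Each summand bounds the probability that both $i$ and $j$ exceed their thresholds, so $w\ge\sum_jp_j(1-\theta_j)^+$. If $w<(1-2/\ell)\bar w$, the test is therefore passed with probability at most $e^{-\ell}$.

For large $c_0$, a run thus has relative error at most $\varepsilon$ with probability at least $3/4$. The median of $O(\log(1/\delta))$ independent runs has the stated accuracy and cost.

Finally, let $X$ be centered with fixed positive definite $\Sigma$, and let $b\to\infty$. Then $\theta_j\to0$ for every $j$ of maximal variance, and $p_j/\bar w\to0$ for every other $j$. So $\bar w/w\to1$ and $P(\hat w=\bar w)\to1$. Since $0\le\hat w\le\bar w$ for $b>0$, the relative mean square error tends to zero. ∎

## 6 HÖLDER CONTINUOUS GAUSSIAN FIELDS

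Let $f$ be a continuous centered Gaussian field of variance one on $T=[0,1]^k$, with
$$E(f(s)-f(t))^2\le\kappa^2|s-t|^{2\alpha}\tag{15}$$
for known $\kappa>0$ and $\alpha\in(0,1]$. (Adler, Blanchet, and Liu 2012) obtain a cost polynomial in $b$ for Hölder fields, through a discretization whose covariance matrix is factorized in full. (Li and Liu 2015) obtain a cost bounded in $b$, but require in addition a regularly varying local expansion of the correlation and a nondegeneracy condition. Under (15) alone a bounded cost is impossible (Example 16), and Theorem 12 gives the following.

**Theorem 13** *Let $f$ be as above, $b\ge2$ and $\varepsilon,\delta\in(0,1/2)$. Then $P(\sup_Tf>b)$ can be estimated with $\varepsilon$–$\delta$ relative accuracy in at most*
$$C\,b^{3k/(2\alpha)}(\varepsilon^{-1}\log b)^{C}\log(1/\delta)$$
*operations, where $C$ depends only on $k$, $\alpha$ and $\kappa$.*

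*Proof.* Constants $C_i$ depend only on $k,\alpha,\kappa$. Put $u=\varepsilon/(20b)$ and $\sigma=u/(C_0\sqrt{\log(b/\varepsilon)})$, with $C_0$ to be chosen last. Divide $T$ into $d\le C_1\sigma^{-k/\alpha}$ cubes of side at most $\sigma^{1/\alpha}$, with centers $t_i$.

On the $i$th cube write $f(t)=\operatorname{Cov}(f(t),f(t_i))f(t_i)+g_i(t)$, where $g_i$ is independent of $f(t_i)$. For large $C_0$ the covariance lies in $[0,1]$. The field $g_i$ vanishes at $t_i$ and satisfies (15). Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor 2007) give $P(\sup g_i>y)\le C_2e^{-y^2/(C_2\sigma^2)}$ for $y>0$.

Let $\varphi$ be the standard Gaussian density. The probability that $f(t_i)\le b-u$ while $f$ exceeds $b$ on the cube is at most
$$P(\sup g_i>b)+\int_u^b\varphi(b)e^{by}\,P(\sup g_i>y)\,dy\le C_3\,\varphi(b)\,e^{-u^2/(2C_2\sigma^2)} .$$
For large $C_0$, the sum of these bounds over all cubes is at most $\varepsilon\Psi(b)/10$. By (4), $P(\max_if(t_i)>b-u)\le e^{\varepsilon/10}P(\max_if(t_i)>b)$. Hence
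$$1\le P(\sup_Tf>b)\big/P(\max_if(t_i)>b)\le1+\varepsilon/4 .$$
Now apply Theorem 12 to the $f(t_i)$, with accuracy $\varepsilon/2$. ∎

## 7 EXAMPLES AND LOWER BOUNDS

The examples below apply to any procedure that learns the covariance only by evaluating entries, whatever other computation it performs.

**Example 14** *Order $d$ evaluations are needed to estimate $w$.* Let $b\ge0$. If all $X_i$ equal one standard Gaussian variable, then $w=\Psi(b)$. If a single coordinate is replaced by an independent one, then $w\ge\frac32\Psi(b)$. The two matrices differ only in one row and column. A procedure with $0.1$–$0.1$ relative accuracy on all these inputs must, on the first input, evaluate an entry involving each given index with probability at least $0.8$. It therefore makes at least $0.4d$ evaluations on average.

**Example 15** *Order $d^2$ evaluations are needed to generate one sample.* Compare the identity matrix with the matrix in which a single pair has correlation one. The two Gaussian laws are mutually singular, and so are the two laws conditioned on $\max_iX_i>b$. Suppose that a procedure samples the unconditional law, or the conditional one, within total variation distance $1/4$ for every correlation matrix. On the identity it must then evaluate each pair with probability at least $1/2$, which takes $d(d-1)/4$ evaluations on average. In particular, the conditional sampler of (Adler, Blanchet, and Liu 2008) has no counterpart with the cost (2).

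**Example 16** *Under (15), order $b^{k/\alpha}$ evaluations are needed.* Let $f(t)=Z\cos\vartheta(t)+Z'\sin\vartheta(t)$, with $Z,Z'$ independent standard Gaussians. Take either $\vartheta\equiv0$, or $\vartheta(t)=\kappa\operatorname{dist}(t,A^c)^\alpha$ for a cube $A\subset T$ whose size makes $\max\vartheta=3/b$. Both fields satisfy (15). In the first case the excursion probability is $\Psi(b)$. In the second, the formula for the cosine process (Adler and Taylor 2007) gives
$$\Psi(b)+\frac{3}{2\pi b}e^{-b^2/2}\ge2\Psi(b).$$
For large $b$ there are order $b^{k/\alpha}$ disjoint choices of $A$, and the argument of Example 14 applies.
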